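# Can the data tell you how much you overfit? The price of certifying information usage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Russo and Zou showed that if the choice of which statistic to report uses $I$ nats of information about a sample of size $n$, then the reported value has error $O(\sqrt{I/n})$. Because $I$ depends on the unknown distribution, this is not an error bar that an analyst can report. We determine how closely a valid error bar can follow it. In general the loss is exponential. For a simple two-step procedure, every 95% confidence interval has length of order at least $e^{I}/\sqrt n$ at some distribution where the procedure uses only $I$ nats. We give a matching construction for every procedure, and show that the exponential growth stops near $n^{-1/4}$. It follows that no empirical bound can match the mutual information bound in general. For procedures that maximize a penalized empirical average, we prove that the loss disappears. Deleting points and refitting gives an error bar within a constant factor of the true bias plus $n^{-1/2}$, for every class of bounded statistics and every distribution. The constructions use a Poisson sample size, which can be arranged by discarding a vanishing fraction of the data.

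## I. Introduction

An analyst who decides what to report after looking at the data still has to say how accurate the reported number is. Russo and Zou [1] identified a quantity that controls this accuracy. If her choice shares $I$ nats of mutual information with the statistics computed from $n$ samples, then the reported average is off by $O(\sqrt{I/n})$. The bound applies to every procedure, and it improves automatically when a strong signal makes the choice predictable.

However, $I$ describes how the choice would vary over datasets that were never collected. Russo and Zou end their paper by asking for methods that have both the generality of their bound and the sharpness of post-selection inference. We study the most direct form of this question. Is there an error bar, computed from one dataset and valid for every distribution, that has size $O(\sqrt{I/n})$ whenever the information usage is $I$?

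Two analysts illustrate the problem.

**Example 1.** *Carla evaluates an enormous family of classifiers on her data and reports the accuracy of the best one. A bound that is uniform over the family is useless. She believes that only a few members had a realistic chance of winning, but she does not know which.*

**Example 2.** *Dev screens many features and keeps those whose average passes a threshold. To show that even the least of his findings is real, he reports the average of the weakest feature that passed.*

Suppose each analyst ends up choosing among about $e^I$ real contenders. The information usage bound gives them the same guarantee, but what they can establish from their data is very different. Carla can certify an error of order $\sqrt{I/n}$. Dev may be unable to certify anything smaller than order $e^{I}/\sqrt n$, although his actual error is as small as hers.

Our results are summarized below.

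| Procedure | Information usage | Size of a valid error bar |
|---|---|---|
| Arbitrary | up to about $\frac14\log n$ | $e^{\Theta(I)}/\sqrt n$, necessary and sufficient |
| Arbitrary | from $\frac14\log n$ to $\sqrt n$ | $n^{-1/4}$ up to logarithms, necessary and sufficient |
| Arbitrary | at least $\sqrt n\log n$ | $O(\sqrt{I/n})$ |
| Optimization | any | $O(\text{true bias}+n^{-1/2})$ |

Section II sets up the model and Section III reviews earlier work. Section IV gives the lower and upper bounds for arbitrary procedures. Section V treats selection by optimization. Proofs are in the Appendix.

## II. A Model of Certified Exploration

The dataset $D$ is a multiset of $N$ independent points from an unknown distribution $P$, where $N\sim\mathrm{Poisson}(n)$ and $n\ge2$. The analyst has functions $g_1,\dots,g_m$ with values in $[0,1]$. They define statistics and true values
$$\phi_t=\frac1n\sum_{z\in D}g_t(z),\qquad \mu_t=\mathbf E\phi_t=\int g_t\,dP .$$
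The number $m$ is finite but arbitrary, and none of our bounds depends on it.

A *selection rule* assigns probabilities $\pi(t\mid D)$ to the indices for every finite dataset. The analyst draws $T\sim\pi(\cdot\mid D)$ and reports $\phi_T$. Her *error* is $\Delta=\phi_T-\mu_T$ and her *bias* is $\mathbf E\Delta$.

**Information usage.** Write $p_t=\mathbf P(T=t)$. The information used on the realized dataset is
$$\iota=\log\frac{\pi(T\mid D)}{p_T},$$
and the *information usage* is $I(T;D)=\mathbf E\iota$. For a deterministic rule it is the entropy $H(T)$. Russo and Zou work with $I(T;\boldsymbol\phi)\le I(T;D)$, and the two agree when the rule sees the data only through $\boldsymbol\phi=(\phi_1,\dots,\phi_m)$. In our model their bound takes the following form.

**Fact 1** (after [1]). *For every rule and every $P$,*
$$\mathbf E|\Delta|\le 2\sqrt{\frac{I(T;\boldsymbol\phi)+\log 2}{n}} .$$

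**Certificates.** An interval $\mathcal C$ is *honest at level $\alpha$* if $\mathbf P(\mu_T\in\mathcal C)\ge1-\alpha$ for every $P$. It may depend on $D$, on $T$, on extra randomness, and on complete knowledge of the rule. A *certificate* is a statistic $B\ge0$ such that $[\phi_T-B,\phi_T+B]$ is honest.

**Why the sample size is random.** An analyst with exactly $n_0$ points can set $n=n_0-2\sqrt{n_0\log n_0}$, draw $N$, and keep $N$ of her points. She runs short with probability at most $n_0^{-2}$.

Some randomization is needed, as a variant of the parity example of [8, 9] shows. Fix $N=n$. Let the points be pairs $(x,y)$ in a field of size $q\to\infty$, let $g_t(x,y)=\mathbf 1\{y=t(x)\}$ for polynomials $t$ of degree less than $n$, and let $T$ maximize $\phi_t$. If $x$ is uniform and $y=t(x)$, then $T=t$ with probability tending to one, and the information usage tends to zero. Averaged over $t$, however, these data cannot be distinguished from uniformly random pairs, for which $\mu_T=1/q$. So no useful certificate exists. This obstruction depends on one exact sample size. The one we find below does not.

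## III. Related Work

The bound of [1] was extended to learning algorithms in [2], and refined by chaining [3] and by conditioning [4]. Banerjee [5] uses mutual information to bound the coverage lost through selection. These bounds involve the unknown distribution. PAC-Bayes bounds are computable, and with the best distribution-dependent prior their expected complexity term is the mutual information [6]. This has motivated priors learned from the data [7]. Theorem 1 limits every such approach.

Gastpar, Nachum, Shafer and Weinberger [8, 9] show that at a fixed sample size some algorithms have no tight generalization bound. They note that a few extra samples can change this conclusion. Luo and Barber [10] prove limits for black-box evaluation of algorithms. Our lower bound allows full knowledge of the rule, survives a random sample size, holds for independent Gaussian statistics, and has a sharp dependence on information usage. Its proof uses the two-prior method familiar from honest confidence intervals [11], together with the idea of hiding a sparse mixture component [12].

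Theorem 2 builds on inference conditional on selection [13]. For Gaussian winners this approach is developed in [14], and its intervals are known to be long at times [15]. Intervals for winners that adapt to the number of competitive candidates appear in [16, 17]. Theorem 4 adapts to the true bias and needs no knowledge of the dependence among candidates.

The closest precursors of Theorem 4 are leave-one-out bounds for empirical risk minimization [18, 19] and the tight bounds of Campi and Garatti for compression schemes [20]. We take from [19] the observation that deleting a point cannot improve an optimizer's score on that point. We know of no published certificate that is within a constant factor of the bias, up to sampling error, for every class and every distribution.

## IV. The Price of Certifying Information Usage

**Honest intervals can be exponentially longer than the error.** Our first result answers the question of the introduction in the negative.

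**Theorem 1.** *There is a universal constant $I_0$ with the following property. Let $I\ge I_0$ and $I^3e^I\le n^{1/4}$. Then there are $\{0,1\}$-valued functions $g_t$ and a deterministic rule such that, for every interval $\mathcal C$ that is honest at level $0.05$, some distribution $P$ satisfies $I(T;D)\le I$ and*
$$\mathbf P\left(\mathcal C\supseteq\Big[\mu_T-\frac{e^I}{7\sqrt n},\ \mu_T\Big]\right)\ge\frac25 .$$

The rule is Dev's, and the features are independent. The conclusion also applies to one-sided lower bounds on $\mu_T$. The same proof works in the Gaussian model $\boldsymbol\phi\sim\mathcal N(\boldsymbol\mu,\mathrm{Id})$ of [1], where it gives length $e^I/3$ for every $I\ge I_0$.

To see the source of the exponential, measure the statistics in standard errors. About $e^I$ signals have means near the threshold, so their observed values are spaced about $e^{-I}$ apart. A vast number of null features crowd up to just below the threshold and almost never cross it. Dev therefore reports a signal and uses little information.

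Now add decoys whose means lie about $e^I$ below the threshold, in such numbers that roughly one of them crosses it. That decoy overshoots by about $e^{-I}$, so it looks like one more signal. The other decoys are hidden among the nulls. An honest interval must allow for the possibility that Dev reported a decoy.

One might hope to estimate the information usage, for instance by the bootstrap, and substitute it into Fact 1. No such method is reliable in general.

**Corollary 1.** *For the rule of Theorem 1, let $\hat I\ge0$ be any statistic with $\mathbf P(\hat I\ge I(T;\boldsymbol\phi))\ge0.975$ for every $P$. Then at some $P$ with $I(T;D)\le I$, we have $\hat I\ge ce^{2I}-\log2$ with probability at least $2/5$. Here $c>0$ is universal.*

**The exponential rate is always attainable.**

**Theorem 2.** *For every rule and every $\alpha\in(0,1)$ there is a level-$\alpha$ certificate $B$, valid even conditionally on $T$, such that for all $P$, $i\ge0$ and $\varepsilon\in(0,1)$,*
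$$\mathbf P\left(B>\frac{C\log(2/\alpha)}{\varepsilon}\cdot\frac{e^{i}}{\sqrt n}\right)\le\varepsilon+\mathbf P(\iota>i).$$
*The constant $C$ is universal, and $B$ does not depend on $i$ or $\varepsilon$.*

The certificate deletes points with probabilities determined by $g_T$ and counts how often the rule still selects $T$.

In the example of Theorem 1, $T$ lies in a set of size at most $e^I$ with probability tending to one. Hence $\mathbf P(\iota>I+3)\le e^{-3}+o(1)$, and the two theorems match there up to a constant factor. In this worst-case sense, giving up conditional coverage does not buy a shorter interval.

**The growth stops near $n^{-1/4}$.** For larger information usage, it is better to examine how the rule behaved at slightly smaller sample sizes.

**Theorem 3.** *For every rule and every $\alpha\in(0,1)$ there is a level-$\alpha$ certificate $B$ such that for all $P$,*
$$\mathbf EB\le C_\alpha\left(\mathbf E|\Delta|+n^{-1/4}\sqrt{\log n}\right),$$
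*where $C_\alpha$ depends only on $\alpha$.*

To combine these results, let $B^*(I,n)$ be the infimum of the numbers $\beta$ with the following property. Every rule has a level-$0.05$ certificate $B$ such that $\mathbf P(B\le\beta)\ge2/3$ at every $P$ with $I(T;D)\le I$.

**Corollary 2.** *For $I\ge I_0$ and $n$ larger than a universal constant,*
$$c\min\left\{\frac{e^I}{\sqrt n},\ \frac{n^{-1/4}}{\log^3n}\right\}\le B^*(I,n)\le C\min\left\{\frac{e^{4I}}{\sqrt n},\ n^{-1/4}\sqrt{\log n}+\sqrt{\frac In}\right\}.$$

The factor 4 in the exponent arises only from bounding a quantile of $\iota$ by its mean.

## V. When Is Certification Cheap? Selection by Optimization

Call $T$ an *optimization rule* if, for some penalty that does not depend on the data,
$$T(D)\in\arg\max_t\Big\{\sum_{z\in D}g_t(z)-\mathrm{pen}(t)\Big\}\quad\text{for every finite }D .$$
Ties may be broken by any function of $D$. The penalty and the tie-breaking may also depend on an independent random seed, which is held fixed whenever the rule is rerun.

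This class includes rank selection and regularized empirical risk minimization with loss $1-g_t$. With Gumbel penalties, it also includes the Gibbs selection studied in [1].

### A. A deletion process whose lifetime measures overfitting

Let $D-z$ denote $D$ with one copy of $z$ removed. Adding the optimality inequalities for $D$ and $D-z$ gives
$$g_{T(D-z)}(z)\le g_{T(D)}(z).\tag{1}$$

Start from $S=D$, and give each point of $S$ an independent Poisson clock of rate $1/n$. When the clock of $z$ rings, draw $U$ uniformly from $[0,1]$ and act as follows.

1. If $U>g_{T(S)}(z)$, do nothing.
2. If $U\le g_{T(S-z)}(z)$, replace $S$ by $S-z$.
3. Otherwise, stop.

Let $M$ be the time at which the process stops, with $M=\infty$ if it never does. The process removes the evidence that favors the current winner. It can stop only when a removal makes the rule score worse on the removed point. An overfitted winner is dislodged quickly, and the relationship is exact.

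**Lemma 1.** *For every optimization rule, every $P$ and every $s\ge0$,*
$$\mathbf P(M\le s)=\mathbf E\big[\Delta\cdot\min(M,s)\big].$$

The unobservable error thus acts as the hazard rate of an observable lifetime, which suggests reporting a multiple of $1/M$.

### B. A certificate that matches the true bias

**Theorem 4.** *For every optimization rule and every $\alpha\in(0,1)$,*
$$B=\frac{2}{\alpha\min(M,\sqrt n)}$$
*is a level-$\alpha$ certificate. For every $P$ and $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*
$$B\le\frac{2}{\alpha\varepsilon}\left(\mathbf E\Delta+\frac1{\sqrt n}\right).$$
*Computing $B$ takes at most $\sqrt n$ reruns of the rule in expectation.*

For fixed $\alpha$ and $\varepsilon$, Fact 1 now gives $B=O\big(\sqrt{(1+I(T;\boldsymbol\phi))/n}\big)$. So for optimization rules the information usage bound can be certified.

The same $B$ also matches every other valid bound on the bias, up to a constant factor and the term $n^{-1/2}$. This includes bounds based on VC dimension, local complexities, stability, chaining and conditional mutual information. The analyst does not need to know which of them applies.

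## VI. Discussion

Low information usage guarantees a small error, but it need not leave evidence of that in the data. A single optimization step always leaves such evidence. A filter followed by an optimization, as in Dev's analysis, can already cost an exponential factor.

Several questions remain. There is a polylogarithmic gap at the level $n^{-1/4}$. Theorem 4 controls quantiles of the certificate rather than its mean, and it assumes exact optimization. Finally, our constructions must be able to evaluate the rule on smaller datasets, so they apply to specified procedures and not to undocumented human judgment. The lower bound applies even when the procedure is completely specified.

## Appendix A. Overview and Preliminaries

Appendix B proves Theorem 1 and Corollary 1. Appendix C proves Theorem 2. Appendix D proves Theorem 3 and Corollary 2. Appendix E proves Lemma 1 and Theorem 4.

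The dataset is a Poisson process with intensity $nP$. We use three standard facts [21, 22].

- **Marking.** If each point $z$ is marked independently with probability $h(z)$, the marked and unmarked points form independent Poisson processes with intensities $nh\,dP$ and $n(1-h)\,dP$.
- **Mecke's formula.** For $F\ge0$, $\mathbf E\sum_{z\in D}F(D-z,z)=n\,\mathbf E\int F(D,z)\,dP(z)$.
- **Atoms.** Every value of a $\mathrm{Poisson}(\lambda)$ variable has probability at most $(2e\lambda)^{-1/2}$. This is at most $n^{-1/2}$ when $\lambda\ge n/2$.

We also use $\mathrm{Var}(\phi_t)=n^{-1}\int g_t^2\,dP\le1/n$.

*Proof of Fact 1.* We follow the argument of [1]. For $|\lambda|\le1$,
$$\log\mathbf Ee^{\lambda n(\phi_t-\mu_t)}=n\int(e^{\lambda g_t}-1-\lambda g_t)\,dP\le n\lambda^2 .$$
Hence $\mathbf Ee^{\lambda n|\phi_t-\mu_t|}\le2e^{n\lambda^2}$ for $0\le\lambda\le1$. The variational formula for relative entropy gives
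$$\lambda n\,\mathbf E|\Delta|\le I(T;\boldsymbol\phi)+\log2+n\lambda^2 .$$
Take $\lambda^2=(I(T;\boldsymbol\phi)+\log2)/n$ if this is at most one. Otherwise use $\mathbf E|\Delta|\le\mathbf EN/n+1=2$. ∎

## Appendix B. The Lower Bound: Proof of Theorem 1

Put
$$J=\frac{e^I}{3},\qquad \ell=\log J,\qquad R=J\ell^2,\qquad \tau=\frac1{J\sqrt\ell},\qquad \kappa=\sqrt{2\pi}\,J .$$
The hypothesis implies $J\ell^3\le n^{1/4}$. All limits below are taken as $J\to\infty$. They are uniform in such $n$ and in the interval $\mathcal C$.

### The rule and two priors

Write $w_\theta=\cosh(\theta/\sqrt n)$, and let $m=\lceil\kappa w_R^n\rceil$. Points lie in $\{-1,1\}^m$, and $g_t(z)=(1+z_t)/2$. Let
$$x_t=n^{-1/2}\sum_{z\in D}z_t .$$
The rule selects the index with the smallest $x_t$ among those with $x_t\ge\tau$. It breaks ties by index, and selects $T=1$ if no index qualifies.

We consider distributions with independent coordinates. A coordinate has *tilt* $\theta$ if it equals $\pm1$ with probability $e^{\mp\theta/\sqrt n}/(2w_\theta)$. Its true value is then $\frac12(1-\tanh(\theta/\sqrt n))$. Call it a *signal*, a *decoy* or a *null* if its tilt is $0$, $J$ or $R$, respectively.

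Set $a=\kappa/m$ and $b=\kappa w_J^n/m$. Since $n\log w_\theta=(1+o(1))\theta^2/2$ for $\theta\le R$, we have $a\to0$ and $\kappa b\to0$. Define two priors by choosing the types of the coordinates independently.

- Under prior 0, a coordinate is a signal with probability $a$, and is otherwise null.
- Under prior 1, it is a signal with probability $a$, a decoy with probability $b$, and otherwise null.

Let $Q_0$ and $Q_1$ be the resulting joint laws of the types, the data and the interval.

### Step 1: nulls almost never pass

Given $N$, let $\rho_\theta$ be the probability mass function of $x_t$ under tilt $\theta$. The likelihood ratio of the entire $t$th column against fair signs is
$$\frac{\rho_\theta(x_t)}{\rho_0(x_t)}=e^{-\theta x_t}w_\theta^{-N}.\tag{2}$$
So, given $N$, a null passes the threshold with probability at most $e^{-R\tau}w_R^{-N}$. With $u=\log w_R\le R^2/(2n)$,
$$\mathbf Ew_R^{n-N}=\exp\big(n(u+e^{-u}-1)\big)\le e^{nu^2/2}\le e^{R^4/(8n)}\le2 .$$
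For every assignment of types, the probability that some null passes is therefore at most
$$\delta=4\kappa e^{-\ell^{3/2}}.$$
Since $\log m\le\log(2\kappa)+R^2/2$, we have $\delta\log m\to0$.

Call a distribution *sparse* if it has no decoys and at most $2.9J-1$ signals. Prior 0 gives a sparse distribution with probability $1-o(1)$, because $\sqrt{2\pi}<2.9$. Under a sparse distribution, $T$ is a signal or the index 1, except with probability at most $\delta$. Writing $h_2$ for binary entropy, for large $J$ we get
$$I(T;D)=H(T)\le\log(2.9J)+h_2(\delta)+\delta\log m\le\log(3J)=I.\tag{3}$$

### Step 2: a likelihood ratio

Given $N$, the $x_t$ are independent and identically distributed under each $Q_j$. Their mass functions are
$$f_0=a\rho_0+(1-a)\rho_R,\qquad f_1=f_0+b\rho_J-b\rho_R .$$
By (2), for every event $E$ determined by the data and the interval,
$$Q_1(E,\ T\text{ is a decoy})=\mathbf E_{Q_0}[\mathbf 1_EL],\qquad L=\frac{b\rho_J(x_T)}{f_0(x_T)}\prod_{t\ne T}\frac{f_1(x_t)}{f_0(x_t)}.\tag{4}$$

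We analyze $L$ under $Q_0$. Condition on a value of $N$ with $|N-n|\le\ell\sqrt n$, an event of probability $1-o(1)$. The estimates below are uniform in such $N$. For $\theta\le R$ we have $w_\theta^{n-N}=1+o(1)$, since
$$|n-N|\log w_\theta\le\frac{\ell R^2}{2\sqrt n}\le\frac1{2\ell}.$$
Let $\sigma(x)=\kappa\rho_0(x)$. By (2), uniformly in $x$,
$$mb\rho_J(x)=(1+o(1))\,\sigma(x)e^{-Jx},\qquad mf_0(x)=(1+o(1))\,\sigma(x)(1+e^{-Rx}).\tag{5}$$

The values of $x$ lie on a lattice of spacing $2/\sqrt n=o(1/J)$. By Stirling's formula, $\sigma(x)\le(1+o(1))\,2J/\sqrt n$ at every lattice point, with asymptotic equality uniformly for $|x|\le J^{-1/2}$. Consequently, for each fixed $y>0$,
$$\sum_{\tau\le x\le\tau+y/J}\sigma(x)\to y,\qquad\sum_{x>0}\sigma(x)e^{-Jx}\to1,\qquad\sum_{x\le0}\sigma(x)e^{(R-2J)x}\to0.\tag{6}$$
The last sum is $O(J/R+J/\sqrt n)$.

*The first factor of $L$.* Since $R\tau\to\infty$, equations (5) and (6) show that the probability that no $x_t$ lies in $[\tau,\tau+y/J]$ tends to $e^{-y}$. In particular, some index passes with probability $1-o(1)$. Since $J\tau\to0$, the variable $Jx_T$ converges in law to a standard exponential. When $x_T\ge\tau$, the first factor equals $(1+o(1))e^{-Jx_T}$ by (5). It therefore converges in law to a uniform variable on $[0,1]$.

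*The product in $L$.* Define
$$Y(x)=1-\frac b{1-a}+\frac{b\rho_J(x)}{f_0(x)}\mathbf 1\{x\le0\}.$$
Then $0<Y\le f_1/f_0$, and $Y(x)\le1$ for $x>0$. When some index passes, the product in (4) is therefore at least $\prod_{t=1}^mY(x_t)$. By (5) and (6),
$$m(\mathbf EY-1)=-\frac{\kappa b}{1-a}-\sum_{x>0}mb\rho_J(x)\to-1$$
and
$$m\,\mathrm{Var}(Y)\le\sum_{x\le0}\frac{(mb\rho_J(x))^2}{mf_0(x)}\le(1+o(1))\sum_{x\le0}\sigma(x)e^{(R-2J)x}\to0 .$$
By independence, $\prod_tY(x_t)$ has mean tending to $e^{-1}$ and second moment tending to $e^{-2}$. It converges to $e^{-1}$ in probability.

Combining the two factors and averaging over $N$ gives
$$Q_0(L\le y)\le ey+o(1),\quad\text{uniformly for }0\le y\le1/e .$$
Thus any event $E$ with $Q_0(E)=q$ satisfies
$$\mathbf E_{Q_0}[\mathbf 1_EL]\ge\int_0^{q/e}\big(q-Q_0(L\le y)\big)\,dy\ge\frac{q^2}{2e}-o(1).\tag{7}$$

### Step 3: the interval must contain both values

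Let $\mu^\circ=\frac12(1-\tanh(J/\sqrt n))$ be the true value of a decoy, and let $E=\{\mu^\circ\notin\mathcal C\}$. Honesty, averaged over prior 1, bounds the left side of (4) by $\alpha$. By (7),
$$Q_0(E)\le\sqrt{2e\alpha}+o(1).$$

Under $Q_0$, with probability $1-o(1)$ some index passes and no null does. In that case $\mu_T=1/2$. Honesty, averaged over prior 0, now gives
$$Q_0\big(\mu_T=\tfrac12\text{ and }[\mu^\circ,\tfrac12]\subseteq\mathcal C\big)\ge1-\alpha-\sqrt{2e\alpha}-o(1).$$
At $\alpha=0.05$ we have $1-\alpha-\sqrt{2e\alpha}>0.42$. For large $J$, some sparse distribution therefore gives this event probability at least $2/5$. That distribution satisfies (3). Finally,
$$\tfrac12-\mu^\circ=(1+o(1))\frac{e^I}{6\sqrt n}\ge\frac{e^I}{7\sqrt n}.\qquad∎$$

**Remark.** In the Gaussian model, take $x_t=\phi_t$ with mean $-\theta$, where $\theta\in\{0,J,R\}$. Replace both $w_\theta^n$ and $w_\theta^N$ by $e^{\theta^2/2}$, and replace sums over $x$ by integrals. Equations (2)–(7) then hold as written. The true values of a signal and a decoy differ by $J=e^I/3$.

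*Proof of Corollary 1.* By Fact 1 and Markov's inequality, $B=80\sqrt{(\hat I+\log2)/n}$ is a level-$0.05$ certificate. Theorem 1 gives a distribution at which $2B\ge e^I/(7\sqrt n)$ with probability at least $2/5$. Rearranging proves the claim. ∎

## Appendix C. The Matching Upper Bound: Proof of Theorem 2

### Construction

Let $h_t$ be either $(1+g_t)/2$ or $(2-g_t)/2$, and put $\lambda_t=n\int h_t\,dP\in[n/2,n]$. For each of these two choices, we construct a lower confidence bound on $\lambda_T$.

Given $D$ and $T=t$, draw $V$ uniformly from $[0,\pi(t\mid D)]$. This is the auxiliary variable used in slice sampling [23]. Mark each point $z$ independently with probability $h_t(z)$, and list the marked points in uniformly random order. Let $X$ be their number. Let $D_j$ consist of the unmarked points and the first $j$ marked points, so that $D_X=D$. Define
$$A=\{j:\pi(t\mid D_j)\ge V\},\qquad k(j,s)=|A\cap[j-s,j)|,$$
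$$u(j)=\min\big\{s\in\{1,2,\dots\}:(1+s/n)^{k(j,s)}\ge2/\alpha\big\},$$
with $\min\emptyset=\infty$. The lower bound is $\hat\lambda=X-2u(X)$. It uses only the observed datasets $D_0,\dots,D_X$.

Let $\hat\lambda$ and $\hat\lambda'$ be the bounds for the two choices of $h_t$, and put
$$\mu^-=\max\{0,\,2\hat\lambda/n-1\},\qquad\mu^+=\min\{1,\,2-2\hat\lambda'/n\},$$
$$B=\max\{0,\ \phi_T-\mu^-,\ \mu^+-\phi_T\}.$$
If both lower bounds hold, then $\mu_T\in[\mu^-,\mu^+]$, and so $|\Delta|\le B$.

### Validity

Let $\mathbf P_t$ be the law of the marked data when $t$ is fixed in advance. By the marking property, the marked points can be realized as the first $X$ terms of an infinite i.i.d. sequence. Here $X\sim\mathrm{Poisson}(\lambda_t)$ is independent of that sequence and of the unmarked points. Use the sequence to define $D_j$ and $A$ for all $j\ge0$.

With $\omega$ denoting this extended marked data,
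$$\mathbf P(T=t,\ V\in dv,\ d\omega)=\mathbf 1\{X\in A\}\,dv\,\mathbf P_t(d\omega).\tag{8}$$
Condition on $T=t$, on $V$, on the unmarked points and on the infinite sequence. Then $A$ and $u(\cdot)$ are fixed, and $X$ is a $\mathrm{Poisson}(\lambda_t)$ variable conditioned to lie in $A$.

Let $j^*$ be the smallest $j\in A$ with $j-2u(j)>\lambda_t$. If there is none, the bound cannot fail. Otherwise, failure requires $X\ge j^*$. Write $u=u(j^*)$, $k=k(j^*,u)$ and $\gamma=n/(n+u)$, and let $r$ be the Poisson mass function. For every $j\ge j^*-u$,
$$\frac{r(j+1)}{r(j)}=\frac{\lambda_t}{j+1}\le\frac{\lambda_t}{\lambda_t+u}\le\gamma .$$
It follows that
$$\sum_{j\ge j^*}r(j)\le\frac{r(j^*)}{1-\gamma},\qquad\sum_{j\in A,\ j<j^*}r(j)\ge r(j^*)\sum_{d=1}^k\gamma^{-d}=r(j^*)\frac{\gamma^{-k}-1}{1-\gamma}.$$
The conditional probability of $X\ge j^*$ is therefore at most $\gamma^k\le\alpha/2$. A union bound over the two choices of $h_t$ proves validity conditionally on $T$.

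### Size

If $\iota\le i$, then $V\le e^ip_T$. By (8), any family of events $E_{t,v}$ satisfies
$$\mathbf P(E_{T,V},\ \iota\le i)\le\sum_t\int_0^{e^ip_t}\mathbf P_t(E_{t,v})\,dv\le e^i\sup_{t,v}\mathbf P_t(E_{t,v}).\tag{9}$$

Set $\delta=\varepsilon e^{-i}/5$, $s_0=\sqrt{n/\delta}$ and $k_0=\lfloor\delta\sqrt n\rfloor$. For fixed $t$ and $v$, each of the following events has $\mathbf P_t$-probability at most $\delta$:

- $|\phi_t-\mu_t|>(\delta n)^{-1/2}$;
- $|X-\lambda_t|>s_0$;
- $X$ is among the $k_0$ smallest elements of $A\cap[\lambda_t-s_0,\infty)$.

The first two bounds follow from Chebyshev's inequality. The third follows from the bound on Poisson atoms, since $X$ and $A$ are independent under $\mathbf P_t$.

Counting both choices of $h_t$, there are five events. By (9), none of them occurs at $(T,V)$ with probability at least $1-\varepsilon-\mathbf P(\iota>i)$. Assume this. Since $X\in A$, we then have $k(X,s)\ge k_0$ for all $s\ge2s_0$.

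Let $\Lambda=\log(2/\alpha)$, and suppose first that $\delta\sqrt n\ge2\Lambda$. Then $k_0\ge\delta\sqrt n/2\ge\Lambda$. Using $1+2y\ge e^y$ on $[0,1]$, we obtain
$$u(X)\le1+\max\{2s_0,\ 2n\Lambda/k_0\}=O(\Lambda\sqrt n/\delta).$$
Thus $\lambda_T-\hat\lambda\le s_0+2u(X)=O(\Lambda\sqrt n/\delta)$, and likewise for the other choice of $h_t$. So both $\mu_T-\mu^-$ and $\mu^+-\mu_T$ are at most $O(\Lambda/(\delta\sqrt n))$. If instead $\delta\sqrt n<2\Lambda$, the same conclusion holds because both are at most one.

Adding $|\Delta|\le(\delta n)^{-1/2}$ gives $B=O(\Lambda/(\delta\sqrt n))$, as claimed. ∎

## Appendix D. Large Information Usage: Proof of Theorem 3

For $n$ below a constant depending on $\alpha$, take $B=\max\{1,\phi_T\}$. Otherwise set
$$L=4+\log_2n,\qquad h=\Big\lfloor\frac{\alpha\sqrt n}{4L}\Big\rfloor,\qquad\eta=(\alpha h)^{-1/2},\qquad K=\lceil20\alpha^{-3/2}\rceil .$$
Let $\mathcal J$ be the set of integers within $2\sqrt{n/\alpha}$ of $n$. We may assume that $h\ge1$ and $\mathcal J\subseteq[1,2n]$.

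Order the data at random, and regard them as the first $N$ terms of an infinite i.i.d. sequence $z_1,z_2,\dots$ independent of $N$. Let $T_j$ be the selection made from the first $j$ terms, using independent randomness for each $j$, with $T=T_N$. Put
$$\Delta_j=\frac1n\sum_{i\le j}g_{T_j}(z_i)-\mu_{T_j},\qquad\hat\Delta_j=\frac1n\sum_{i\le j}g_{T_j}(z_i)-\frac1h\sum_{i=j+1}^{j+h}g_{T_j}(z_i).$$
Then $\mathbf E(\hat\Delta_j-\Delta_j)^2\le1/(4h)$.

Let $y_j$ be the smallest number in $\{\eta,2\eta,4\eta,\dots\}$ that is at least $|\hat\Delta_j|+\eta$. For $j\in\mathcal J$ we have $|\hat\Delta_j|\le2$, so these $y_j$ take at most $L$ values. Moreover,
$$\mathbf P(|\Delta|>y_N)\le\alpha/4,\qquad\mathbf Ey_N\le2\mathbf E|\Delta|+3\eta.\tag{10}$$
We cannot observe $y_N$, so we predict it from earlier values.

**Construction.** Process each residue class of $\mathcal J$ modulo $h$ in increasing order, starting with an empty pool of tokens. At index $j$:

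1. Remove a token of largest value and call that value $B_j$. If the pool is empty, set $B_j=0$.
2. Add $K$ tokens of value $y_j$.

Set $B_j=0$ for $j\notin\mathcal J$, and report $B=B_N$. This depends only on $y_{N-h},y_{N-2h},\dots$, all of which can be computed from the data.

**Validity.** Call $j\in\mathcal J$ a *miss* if $y_j>B_j$. Suppose a miss is followed, in the same residue class, by another miss with the same value of $y$. Then all $K$ tokens added at the first miss were removed in between.

At most one token is removed at each index. A class with $s$ indices therefore has at most $s/K+L$ misses, and in total there are at most $|\mathcal J|/K+hL$.

The set of misses is independent of $N$, and $|\mathcal J|\le5\sqrt{n/\alpha}$. By the bound on Poisson atoms,
$$\mathbf P(N\text{ is a miss})\le\frac{|\mathcal J|/K+hL}{\sqrt n}\le\frac\alpha2 .$$
Chebyshev's inequality gives $\mathbf P(N\notin\mathcal J)\le\alpha/4$. Together with (10), this yields $\mathbf P(|\Delta|>B)\le\alpha$.

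**Size.** Each token is removed at most once, so $\sum_{j\in\mathcal J}B_j\le K\sum_{j\in\mathcal J}y_j$. By Stirling's formula, $\mathbf P(N=j)\ge c_\alpha/\sqrt n$ for $j\in\mathcal J$, where $c_\alpha>0$. Hence
$$\mathbf EB\le\frac K{\sqrt n}\sum_{j\in\mathcal J}\mathbf Ey_j\le\frac K{c_\alpha}\mathbf Ey_N .$$
Now apply (10) and $\eta=O_\alpha(n^{-1/4}\sqrt{\log n})$. ∎

*Proof of Corollary 2.* Let $I_n$ solve $I_n^3e^{I_n}=n^{1/4}$. For large $n$, we have $I_n\ge I_0$ and $e^{I_n}\ge n^{1/4}/\log^3n$. Theorem 1, applied with $\min(I,I_n)$, gives the lower bound.

For the first upper bound, the inequality $x\log(1/x)\le1/e$ shows that $\mathbf E\max(\iota,0)\le I+1$. So $\mathbf P(\iota>4I+4)\le1/4$, and we apply Theorem 2 with $\varepsilon=1/12$. The second upper bound follows from Theorem 3, Fact 1 and Markov's inequality. ∎

## Appendix E. Optimization Rules: Proofs of Lemma 1 and Theorem 4

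*Proof of Lemma 1.* It suffices to fix the seed and average over it at the end. Given $D$, the deletion process is a Markov chain with finitely many states. By (1), it moves from $D$ to $D-z$ at rate $g_{T(D-z)}(z)/n$ for each point $z$. Its total rate of moving or stopping is $\phi_{T(D)}$.

The survival probability $G_s(D)=\mathbf P(M>s\mid D)$ therefore satisfies the backward equation
$$\frac{\partial}{\partial s}G_s(D)=\frac1n\sum_{z\in D}g_{T(D-z)}(z)\,G_s(D-z)-\phi_{T(D)}\,G_s(D).$$
The right side is bounded in absolute value by $N/n$, so we may take expectations. By Mecke's formula, the first term has expectation $\mathbf E[\mu_{T(D)}G_s(D)]$. Hence
$$\frac d{ds}\mathbf P(M>s)=-\mathbf E[\Delta\,G_s(D)]=-\mathbf E[\Delta\,\mathbf 1\{M>s\}].$$
Integrating from $0$ to $s$ proves the lemma. ∎

*Proof of Theorem 4.* For a fixed seed, let $t^*$ maximize $n\mu_t-\mathrm{pen}(t)$. The optimality of $T$ and of $t^*$ gives
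$$n(\phi_T-\phi_{t^*})\ge\mathrm{pen}(T)-\mathrm{pen}(t^*)\ge n(\mu_T-\mu_{t^*}).$$
Thus $\Delta\ge\phi_{t^*}-\mu_{t^*}$. The right side has mean zero and variance at most $1/n$. Writing $\Delta_\pm$ for the positive and negative parts of $\Delta$, we conclude that
$$\mathbf E\Delta\ge0,\qquad\mathbf E\Delta_-\le\frac1{2\sqrt n}.\tag{11}$$

Let $W=\min(M,\sqrt n)$. Lemma 1 gives $\mathbf E[\Delta W]\le1$. By (11),
$$\mathbf E[|\Delta|W]=\mathbf E[\Delta W]+2\mathbf E[\Delta_-W]\le2 .$$
Markov's inequality yields $\mathbf P(|\Delta|>2/(\alpha W))\le\alpha$, which proves validity.

For the size, put $s=\varepsilon/(\mathbf E\Delta+n^{-1/2})$, so that $s\le\sqrt n$. By Lemma 1 and (11),
$$\mathbf P(W<s)\le\mathbf P(M\le s)\le s\,\mathbf E\Delta_+\le s\Big(\mathbf E\Delta+\frac1{2\sqrt n}\Big)\le\varepsilon .$$
Outside this event, $B\le2/(\alpha s)$, which is the stated bound.

Finally, each clock ring needs at most one rerun. The expected number of rings before time $\sqrt n$ is at most $\sqrt n\,\mathbf EN/n=\sqrt n$. ∎
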